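# On the Johnson–Lindenstrauss lemma, one column at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek proved that two kinds of random matrices with $k=O(\varepsilon^{-2}\log(2/\delta))$ rows, scaled by $k^{-1/2}$, preserve the length of a fixed unit vector $x$ up to a factor $1\pm\varepsilon$ with probability at least $1-\delta$. Matrices of the first kind have independent, uniformly subgaussian entries with mean 0 and variance 1. Matrices of the second kind are sparse, with scaled random signs as nonzero entries, and they require $\|x\|_\infty$ to be small.

We derive both theorems from one short, self-contained argument. We reveal the columns one at a time and stop when the error becomes too large, a device used by Li for columns of unit length. Each theorem then reduces to a second-order Taylor estimate for a single matrix entry. In the sparse case the argument shows that any density $q$ with $\|x\|_\infty^2\ln(2/\delta)\le q\le 1$ suffices, which slightly relaxes Matoušek's condition.

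## 1 Introduction

Johnson and Lindenstrauss [9] showed that the distances in a finite Euclidean set can be nearly reproduced in logarithmic dimension:

**Theorem 1.1** *There is an absolute constant $C$ with the following property. If $n\ge2$, $\varepsilon\in(0,1]$, and $k\ge C\varepsilon^{-2}\ln n$, then for any points $p_1,\dots,p_n\in\mathbf R^n$ some linear map $T\colon\mathbf R^n\to\mathbf R^k$ satisfies*

$$(1-\varepsilon)\|p_i-p_j\|\le\|T(p_i)-T(p_j)\|\le(1+\varepsilon)\|p_i-p_j\|\qquad\text{for all } i,j.$$

Here $\|\cdot\|$ is the Euclidean norm. Throughout the paper, $T$ will be the random map

$$T(x)_i=\frac1{\sqrt k}\sum_{j=1}^nR_{ij}x_j,\qquad i=1,\dots,k, \tag{1}$$

where the $R_{ij}$ are independent, with $\mathbf E[R_{ij}]=0$ and $\mathbf E[R_{ij}^2]=1$. The goal is to prove, for a fixed vector $x$, that

$$\mathrm{Prob}\Big[(1-\varepsilon)\|x\|\le\|T(x)\|\le(1+\varepsilon)\|x\|\Big]\ge1-\delta \tag{2}$$

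once $k$ is at least a constant times $\varepsilon^{-2}\ln(2/\delta)$. Taking $\delta=n^{-2}$ and a union bound over the vectors $p_i-p_j$ then gives Theorem 1.1.

Inequality (2) was proved for normal entries by Indyk and Motwani [7], and for random signs by Achlioptas [1]. Ailon and Chazelle [2] found that most of the normal entries can be replaced by zeros if no coordinate of $x$ is large. Matoušek [12] extended these results in two theorems. His Theorem 3.1 allows arbitrary entries with a uniform subgaussian tail. It was also proved by Indyk and Naor [8], and Klartag and Mendelson [10] have a more general result. His Theorem 4.1 treats sparse matrices with $\pm1$ in place of the normal entries.

The usual elementary proofs work with a row sum $X=\sum_jR_{ij}x_j$. Starting from a tail bound on the entries, they take four steps before applying Chernoff's method to the $k$ rows:

1. Bound the moment generating function of an entry.
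2. Deduce that $X$ is subgaussian.
3. Convert this into a bound on an exponential moment of $X^2$.
4. Expand $\mathbf E[e^{\pm u(X^2-1)}]$ to second order, using higher moments of $X$.

The shortest proofs of this kind that we know, by Indyk and Naor [8] and by Garivier and Pilliat [6], carry out step 3 with an auxiliary Gaussian variable. One can also quote the Hanson–Wright inequality, which moves the work into the proof of that inequality [13], [14].

For sparse matrices, step 2 holds only in a limited range. Matoušek therefore truncates the row sums, takes a union bound over the rows, estimates the variance lost by truncation, and renormalizes. The sparse theorems of [6] allow more general nonzero entries, but they pay either a factor $\varepsilon^{-2}$ in the density or additional logarithmic factors in $k$.

**This paper.** We prove both of Matoušek's theorems in full, keeping their original numbers, without estimating the distribution of any row sum. (His further result on embeddings into $\ell_1$ is not considered here.)

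We regard $\sqrt k\,T(x)$ as the endpoint of a walk in $\mathbf R^k$ whose $j$th step is $x_j$ times the $j$th column. Until its squared length first strays too far from its mean, the walk stays in the ball of radius $\sqrt{2k}$. This is all we need to know about the past in order to apply Chernoff's method to the next step (Section 2).

What remains is an inequality for one matrix entry. In the subgaussian case (Section 3) it takes about as much work as step 1, and steps 2–4 disappear. In the sparse case (Section 4) it amounts to computing a variance and a maximum. No truncation is needed there, because the radius $\sqrt{2k}$ already bounds every coordinate of the walk. In both cases the upper and lower tails are handled by the same calculation.

The closest earlier argument is that of Li [11], who stops the same process at its first large deviation in order to handle adaptively chosen coefficients $x_j$. Li assumes subgaussian columns of exactly unit length and leaves the removal of the length assumption to future work. That proof concludes with a self-normalized martingale inequality, and its dimension bound has an extra logarithmic term depending on the number of columns. We add two things. One is an entrywise estimate that absorbs the fluctuation of the column lengths. The other is the observation that stopping also takes care of sparsity. Multiplying conditional exponential moments, with or without stopping, is classical; see Azuma [3] and Freedman [5].

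Apart from Markov's inequality and the Cauchy–Schwarz inequality, we use three standard consequences of Taylor's formula:

(E0) $1+t\le e^t$ for real $t$;

(E1) $e^t\le1+t+t^2e^{|t|}$ for real $t$;

(E2) $e^t\le1+t+t^2$ for $|t|\le1$.

## 2 Stopping and a Chernoff-type inequality

Since (2) is homogeneous in $x$, we fix a unit vector $x\in\mathbf R^n$. Suppose that the $i$th coordinate of the walk equals $s$ just before the $j$th step. The step increases its square by $x_j^2$ on average, and the deviation from this average is

$$W_{ij}(s)=(s+x_jR_{ij})^2-s^2-x_j^2=2sx_jR_{ij}+x_j^2(R_{ij}^2-1).$$

In particular, $\mathbf E[W_{ij}(s)]=0$ for every real number $s$. Below, a formula containing $\pm$ is meant to hold for both signs.

**Proposition 2.1** *Let $T$ be as in (1), let $\varepsilon\in(0,1]$ and $K>0$, and put $u=\varepsilon/(6K)$. Suppose that*

$$\mathbf E\big[e^{\pm uW_{ij}(s)}\big]\le e^{Ku^2x_j^2(1+s^2)}\qquad\text{for all } i,j\text{ and all real }s\text{ with }s^2\le2k. \tag{3}$$

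*Then $1-\varepsilon\le\|T(x)\|\le1+\varepsilon$ with probability at least $1-2e^{-\varepsilon^2k/(12K)}$.*

**Proof.** Let $R_j\in\mathbf R^k$ be the $j$th column of the matrix $(R_{ij})$. For $j=0,\dots,n$ put

$$Y_j=x_1R_1+\dots+x_jR_j,\qquad D_j=\|Y_j\|^2-k(x_1^2+\dots+x_j^2).$$

Thus $D_0=0$ and $D_n=k(\|T(x)\|^2-1)$. We freeze this sequence when it first leaves $[-\varepsilon k,\varepsilon k]$, by setting $Z_0=0$ and

$$Z_j=\begin{cases}D_j&\text{if }|Z_{j-1}|\le\varepsilon k,\\ Z_{j-1}&\text{otherwise.}\end{cases}$$

Observe that $Z_j=D_j$ whenever $|Z_j|\le\varepsilon k$.

Condition on the first $j-1$ columns, and write $Y_{j-1}=(s_1,\dots,s_k)$. If $|Z_{j-1}|\le\varepsilon k$, then

$$\sum_{i=1}^ks_i^2\le k+D_{j-1}\le2k\qquad\text{and}\qquad Z_j-Z_{j-1}=D_j-D_{j-1}=\sum_{i=1}^kW_{ij}(s_i).$$

The terms of the last sum are conditionally independent, so (3) gives

$$\mathbf E\big[e^{\pm u(Z_j-Z_{j-1})}\,\big|\,R_1,\dots,R_{j-1}\big]\le\prod_{i=1}^ke^{Ku^2x_j^2(1+s_i^2)}\le e^{3Ku^2kx_j^2}.$$

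If $|Z_{j-1}|>\varepsilon k$, the conditional expectation equals 1, and the final bound holds trivially. Hence $\mathbf E[e^{\pm uZ_j}]\le e^{3Ku^2kx_j^2}\,\mathbf E[e^{\pm uZ_{j-1}}]$ for every $j$. Since $\sum_jx_j^2=1$, we get $\mathbf E[e^{\pm uZ_n}]\le e^{3Ku^2k}$, and Markov's inequality yields

$$\mathrm{Prob}\big[|Z_n|>\varepsilon k\big]\le2e^{3Ku^2k-u\varepsilon k}=2e^{-\varepsilon^2k/(12K)}.$$

Outside this event we have $Z_n=D_n$, and so $\big|\|T(x)\|-1\big|\le\big|\|T(x)\|^2-1\big|\le\varepsilon$. $\square$

For example, if the entries are random signs, the left-hand side of (3) equals $\cosh(2usx_j)\le e^{2u^2x_j^2s^2}$. So $K=2$ works, and Theorem 1.1 already follows. This case, in which all columns have the same length, is essentially the computation in [11].

## 3 Matrices with independent subgaussian entries

**Theorem 3.1** *For every $a>0$ there is a constant $C=C(a)$ with the following property. Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $k\ge C\varepsilon^{-2}\ln(2/\delta)$. Let $T$ be given by (1), where the $R_{ij}$ are independent, have mean 0 and variance 1, and satisfy*

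$$\mathrm{Prob}\big[|R_{ij}|>t\big]\le2e^{-at^2}\qquad\text{for all }t>0.$$

*Then (2) holds for every $x\in\mathbf R^n$.*

The entries need not be symmetric or identically distributed. The hypothesis in [12] bounds each of the two tails by $e^{-at^2}$, and so it implies ours.

**Proof.** Fix $i,j,s$, and write $R=R_{ij}$, $W=W_{ij}(s)$, and $b=a/4$. The tail assumption serves only to bound one expectation. We have

$$\mathbf E\big[e^{3bR^2}\big]=1+\int_0^\infty3be^{3bt}\,\mathrm{Prob}[R^2>t]\,\mathrm dt\le7,$$

and $t^2\le2b^{-2}e^{bt}$ for $t\ge0$. Therefore

$$\mathbf E\big[(1+R^2)^2e^{2b(1+R^2)}\big]\le M,\qquad\text{where }M=14b^{-2}e^{3b}. \tag{4}$$

We check (3) with $K=M+1/b$, for which $u=\varepsilon/(6K)\le b$. Put $v=u^2x_j^2(1+s^2)$. The Cauchy–Schwarz inequality and $x_j^2\le1$ give

$$(uW)^2\le u^2x_j^2\,(s^2+x_j^2)\big(4R^2+(R^2-1)^2\big)\le v(1+R^2)^2.$$

Also, $2|usx_jR|\le(usx_j)^2/b+bR^2$, and so

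$$|uW|\le v/b+2b(1+R^2).$$

We insert these two bounds into (E1). Using $\mathbf E[W]=0$, then (4), and then (E0), we obtain

$$\mathbf E\big[e^{\pm uW}\big]\le1+\mathbf E\big[(uW)^2e^{|uW|}\big]\le1+Mve^{v/b}\le(1+Mv)e^{v/b}\le e^{Kv}.$$

This is (3), and Proposition 2.1 gives the theorem with $C=12K$. $\square$

## 4 Sparse matrices

So far we have not used the restriction $s^2\le2k$ in (3). For sparse matrices it allows us to apply (E2).

**Theorem 4.1** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $\alpha>0$, and suppose that*

$$k\ge48\,\varepsilon^{-2}\ln(2/\delta)\qquad\text{and}\qquad\alpha^2\ln(2/\delta)\le q\le1.$$

*Let $T$ be given by (1), where the $R_{ij}$ are independent, equal to $+q^{-1/2}$ or $-q^{-1/2}$ with probability $q/2$ each, and equal to 0 otherwise. Then (2) holds for every unit vector $x\in\mathbf R^n$ with $\|x\|_\infty\le\alpha$.*

Theorem 4.1 of [12] has $\varepsilon<\frac12$, $q=C_0\alpha^2\log(n/(\varepsilon\delta))\le1$, and $k=C\varepsilon^{-2}\log(4/\delta)$. Since $n/(\varepsilon\delta)>2/\delta$, it follows for all $C_0\ge1$ and $C\ge48$.

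**Proof.** Put $L=\ln(2/\delta)>\frac12$, so that $x_j^2/q\le1/L<2$ for all $j$. Decreasing $\varepsilon$ strengthens the conclusion and does not affect the condition on $q$, so we may assume that $\varepsilon^2k=48L$.

We check (3) with $K=4$ and $u=\varepsilon/24$. Write $R=R_{ij}$ and $W=W_{ij}(s)$, where $s^2\le2k$. From $\mathbf E[R]=\mathbf E[R^3]=0$, $\mathbf E[R^2]=1$, and $\mathbf E[R^4]=1/q$ we get

$$\mathbf E[W^2]=4s^2x_j^2+x_j^4\Big(\frac1q-1\Big)\le4x_j^2(1+s^2).$$

From $|R|\le q^{-1/2}$ and $|R^2-1|\le1/q$ we get

$$|W|\le\frac{2|sx_j|}{\sqrt q}+\frac{x_j^2}q\le2\sqrt{\frac{2k}L}+2=\frac{2\sqrt{96}}\varepsilon+2\le\frac{24}\varepsilon.$$

Thus $|uW|\le1$, and (E2) and (E0) give

$$\mathbf E\big[e^{\pm uW}\big]\le1+u^2\,\mathbf E[W^2]\le e^{4u^2x_j^2(1+s^2)}.$$

By Proposition 2.1, the probability of failure is at most $2e^{-\varepsilon^2k/48}=\delta$. $\square$

**Remark.** We do not claim that the constants or the density are optimal. For entries with $\mathbf E[e^{tR}]\le e^{t^2/2}$, the Gaussian comparison in [6] gives a better constant in Theorem 3.1. For the Ailon–Chazelle transform, whose nonzero entries are normal, Fandina, Høgsgaard, and Larsen [4] show by a considerably longer analysis that the density can be lowered further when $\varepsilon$ is small.
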